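# A Short Proof of the Generalization Bound for Learning from Conflicting Data with Hidden Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

LEAF learns from conflicting data by sending each batch to the model that fits it best. Zhang, Jiang and Chen bounded its generalization error by a sum of domain, instance and allocation errors, and extended the bound to batches with cross-domain noise. We give a short proof of both versions. Once every example is tagged with its batch index, a model set and its allocation act as a single hypothesis, and two applications of one deviation inequality suffice. We prove that inequality from Sauer's lemma and Hoeffding's lemma. The resulting bound is stronger than the original: it has no instance term, and its allocation term does not grow with the number of batches.

## 1. Introduction

When labels depend on a hidden context, one input may carry several correct labels, and no single predictor fits the data. The method LEAF of Zhang, Jiang and Chen (2021), henceforth ZJC, therefore trains several models and allocates each batch to the one with the smallest loss. ZJC give criteria for identifiability and learnability, and then prove their main theoretical result, a uniform bound on the generalization error. This is their Theorem 3.5, extended to noisy batches in their Appendix C.3.

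The difficulty is that the same examples are used to choose a model and to evaluate it. The original proof compares the model chosen from the batch with the model that would be chosen from the true domain. It needs two nested error decompositions and an auxiliary noise-free sample, on top of a quoted inequality of Vapnik. Can the bound be proved without this comparison?

In this work, we show that it can. An allocation selects one hypothesis for each of the $m$ batches, and all such selections can be controlled at once. Doing so multiplies the VC-dimension by at most $m$. Pooling the batches multiplies the sample size by $m$ as well, so the two factors cancel.

Our contributions are the following:

- We prove the bound of ZJC, with its constants and at every noise level, in two steps.
- We give a short proof of the one deviation inequality that both steps use, so no uniform convergence theorem is assumed.
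- The same argument removes the instance term from the bound, and removes a factor $2$ and a $\ln m$ from the allocation term.

### 1.1. Related work

The closest earlier work is Baxter (2000). The two errors of LEAF are special cases of his equations (6) and (8), with model sets playing the role of hypothesis spaces. Our two-step plan is his: first control the sampling of tasks, then control all tuples of hypotheses on the sampled tasks. Related decompositions appear in Pentina and Lampert (2014) and Maurer et al. (2016). Baxter's general bound uses covering numbers and has larger constants, so it does not directly give the statement of ZJC. The dimension count for tagged examples is also standard; see Aliakbarpour et al. (2023, Lemma 4.2) for the binary case.

Our deviation inequality is a variant of Vapnik's (1999, Chap. 3). Enlarging the ghost sample to improve constants is an idea of Devroye (1982). Catoni (2004) uses several copies of each observation, as we do, and allows observations with different distributions. Passing to the ghost sample by Jensen's inequality follows Panchenko (2003) and Catoni (2004).

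We claim none of these devices as new. What we add is a short combination of them that recovers and sharpens the theorem of ZJC, for which we know of no proof other than the original.

## 2. Problem formulation and LEAF framework

This section recalls the setting of ZJC.

**Notation.** Let $\mathcal H$ be a class of maps $\mathcal X\to\mathcal Y$, and let the loss $\ell$ take values in $[0,1]$. For a class $\mathcal F$ of $[0,1]$-valued functions, $\mathscr D(\mathcal F)$ is the VC-dimension of the indicators

$$z\mapsto \mathbf 1[f(z)\ge\beta],\qquad f\in\mathcal F,\ \beta\in(0,1).$$

This is the definition of Vapnik (1999) that ZJC adopt. As usual, the functions and suprema that occur are assumed measurable. For a dimension $v$, a sample size $s$ and $\eta\in(0,1]$, put

$$\varepsilon(v,s,\eta):=\sqrt{\frac{v\ln(2es/v)+\ln(1/\eta)}{s}}. \tag{1}$$

The term $v\ln(2es/v)$ is Sauer's estimate for $2s$ points, and we read it in the customary way: it is $0$ for $v=0$, and $v$ is replaced by $2s$ if $v>2s$. ZJC leave the range of this formula implicit. Appendix B shows that some such convention is necessary.

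### 2.1. Problem formulation

A domain $d=\langle P,c\rangle$ produces examples $(x,c(x))$ with $x\sim P$. The risk of a hypothesis $h$ on $d$ is

$$L_d(h):=\mathbb E_{x\sim P}\,\ell[h(x),c(x)].$$

Domains $d^1,\dots,d^m$ are drawn independently from a distribution $Q$ on $\{d_1,\dots,d_N\}$. Given these domains, the examples $(x^{ij},y^{ij})$, for $i\le m$ and $j\le n$, are independent. Each example of batch $i$ comes from $d^i$ with probability $1-\alpha$, and otherwise from a mixture of other domains that may depend on $i$. Here $\alpha\in[0,1)$ is the mixing ratio, and $\alpha=0$ is the noiseless case.

### 2.2. Overall framework

For a model set $H\in\mathcal H^K$, the expected and empirical errors of LEAF are

$$er(H):=\mathbb E_{d\sim Q}\min_{h\in H}L_d(h),\qquad
\widehat{er}(H):=\frac1{mn}\sum_{i=1}^m\min_{h\in H}\sum_{j=1}^n\ell[h(x^{ij}),y^{ij}].$$

Complexity is measured by $\bar v:=\mathscr D(\bar{\mathcal S})$ and $v:=\mathscr D(\mathcal S)$, where

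$$\bar{\mathcal S}:=\Big\{d\mapsto\min_{h\in H}L_d(h)\ :\ H\in\mathcal H^K\Big\},\qquad
\mathcal S:=\big\{(x,y)\mapsto\ell[h(x),y]\ :\ h\in\mathcal H\big\}.$$

## 3. Theoretical analysis

We state the theorem of ZJC and then the stronger bound that our argument gives. The proofs are in Appendix A.

**Generalization error.** Let $m_k$ be the number of batches with $d^i=d_k$. The domain, instance and allocation errors of ZJC are $A$, $B$ and $2C$, where

$$A:=\varepsilon\Big(\bar v,m,\frac{\delta}{24}\Big)+\frac1m,\qquad
C:=\varepsilon\Big(v,n,\frac{\delta}{24m}\Big)+\frac1n,$$

$$B:=\sum_{k=1}^N\Big(\frac{m_k}{m}\,\varepsilon\Big(v,m_kn,\frac{\delta}{12N}\Big)+\frac1{mn}\Big).$$

A product with $m_k=0$ is read as zero.

**Theorem 3.1 (Generalization error; ZJC).** *Let $\alpha\in[0,1)$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $H\in\mathcal H^K$ satisfies*

$$er(H)\le\frac{\widehat{er}(H)+(1+\alpha)A+B+2C}{1-\alpha}. \tag{2}$$

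The case $\alpha=0$ is their Theorem 3.5.

**Theorem 3.2 (Two-term bound).** *Let $\alpha\in[0,1)$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every $H\in\mathcal H^K$ satisfies*

$$er(H)\le\varepsilon(\bar v,m,\delta/2)+\frac{\widehat{er}(H)+\varepsilon(mv,mn,\delta/2)}{1-\alpha}. \tag{3}$$

*Remark 3.3.* For $v\le 2n$, the last error term is

$$\varepsilon(mv,mn,\delta/2)=\sqrt{\frac{v\ln(2en/v)+\frac1m\ln(2/\delta)}{n}}. \tag{4}$$

For a fixed batch size it decreases with $m$. The term $C$ tends to infinity with $m$, so (2) eventually becomes vacuous as batches are added.

**Comparison with the original proof.** The two arguments use the following ingredients.

| | ZJC | This paper |
|---|---|---|
| Uniform deviation inequality | quoted | proved |
| Places where it is applied | five | two |
| Events in the union bound | $2m+N+2$ | two |
| Error decomposition | two nested three-term splits | one intermediate quantity |
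| Comparison of the two allocations | a separate lemma | none |
| Treatment of noise | auxiliary clean batches and a second domain estimate | $\ell\ge0$ |

## 4. Limitations and discussion

The generalization bound for LEAF follows from one estimate for the sampled domains and one for the pooled examples. We note two limits of this analysis.

**Small model sets.** Like (2), the bound (3) is informative only when $n$ is large compared with $v$, because it ignores the fact that only $K$ distinct models are used. When $K$ is much smaller than $m$, counting allocations gives better estimates; see Crammer and Mansour (2012), Mansour et al. (2020), and Deng and Qiao (2024, Lemma 11).

**Domain-level complexity.** We keep $\bar v$ as a parameter, as ZJC do, and make no attempt to bound it in terms of $v$ and $K$.

## A. Proofs

### A.1. Technical lemma

We use two elementary facts.

- **Sauer's lemma** (Sauer, 1972). A class of $\{0,1\}$-valued functions with VC-dimension at most $v$ has at most $(et/v)^v$ restrictions to any $t\ge v$ points. For $v=0$ it has just one.
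- **Hoeffding's lemma** (Hoeffding, 1963). If $X\in[0,1]$ is a random variable, then $\mathbb E\,e^{\lambda(\mathbb EX-X)}\le e^{\lambda^2/8}$ for all real $\lambda$.

**Lemma A.1 (Uniform deviation).** *Let $z_1,\dots,z_s$ be independent, not necessarily identically distributed. Let $\mathcal F$ be a class of $[0,1]$-valued functions with $\mathscr D(\mathcal F)\le v$, and let $\eta\in(0,1]$. With probability at least $1-\eta$,*

$$V:=\sup_{f\in\mathcal F}\sum_{j=1}^s\big(\mathbb Ef(z_j)-f(z_j)\big)\le s\,\varepsilon(v,s,\eta).$$

*Proof.* Write $\varepsilon=\varepsilon(v,s,\eta)$ and $G=v\ln(2es/v)$. Since $f=\int_0^1\mathbf 1[f\ge\beta]\,d\beta$, replacing $\mathcal F$ by these indicators cannot decrease $V$. So assume that $\mathcal F$ is $\{0,1\}$-valued.

The function $u\ln(2e/u)$ increases on $(0,2]$ and exceeds $1$ at $u=2/5$. If $v\ge 2s/5$, then $\varepsilon>1$ and the claim is trivial. So assume $v<2s/5$, which gives $G\ge v\ln(5e)\ge2.6v$.

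Generate the sample as follows. Draw a table of independent entries whose $j$-th row holds ten copies of the $j$-th variable. Then let $z_j$ be a uniformly chosen entry of row $j$, independently for each row. Let $\bar f_j$ be the average of $f$ over row $j$, and put

$$W:=\sup_{f\in\mathcal F}\sum_{j=1}^s\big(\bar f_j-f(z_j)\big).$$

*Condition on the sample* $z=(z_1,\dots,z_s)$. The nine other entries of each row keep their original distribution, so

$$\mathbb E\big[\bar f_j-f(z_j)\mid z\big]=0.9\,\big(\mathbb Ef(z_j)-f(z_j)\big).$$

Hence $0.9V\le\mathbb E[W\mid z]$, and Jensen's inequality gives $\mathbb Ee^{0.9\lambda V}\le\mathbb Ee^{\lambda W}$ for $\lambda\ge0$.

*Condition instead on the table.* By Sauer's lemma, $\mathcal F$ has at most $5^ve^{G}$ restrictions to its $10s$ entries. This is at most $e^{1.62G}$, because $\ln5<1.61<0.62\cdot2.6$. For each restriction, the variables $f(z_j)$ are independent with means $\bar f_j$. Bounding the maximum over restrictions by their sum and applying Hoeffding's lemma, we obtain

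$$\mathbb Ee^{\lambda W}\le\exp\big(1.62G+\lambda^2s/8\big).$$

Markov's inequality with $\lambda=3.6\varepsilon$ now yields

$$\mathbb P(V>s\varepsilon)\le\exp\big(1.62G+\lambda^2s/8-0.9\lambda s\varepsilon\big)
=e^{1.62(G-s\varepsilon^2)}=\eta^{1.62}\le\eta.\qquad\square$$

### A.2. Proof of Theorem 3.2

**The domains.** Apply Lemma A.1 to $d^1,\dots,d^m$ and the class $\bar{\mathcal S}$. With probability at least $1-\delta/2$, every $H\in\mathcal H^K$ satisfies

$$er(H)\le\frac1m\sum_{i=1}^m\min_{h\in H}L_{d^i}(h)+\varepsilon(\bar v,m,\delta/2). \tag{5}$$

**The examples.** Condition on the domains. The $mn$ tagged examples $(i,x^{ij},y^{ij})$ are then independent. Consider the class of functions

$$(i,x,y)\mapsto\ell[h^i(x),y],\qquad(h^1,\dots,h^m)\in\mathcal H^m.$$

Its dimension is at most $mv$, since a shattered set contains at most $v$ points with each tag. Since $\ell\ge0$, the expected loss of a fixed $h^i$ on an example of batch $i$ is at least $(1-\alpha)L_{d^i}(h^i)$. So by Lemma A.1, with probability at least $1-\delta/2$, every tuple $(h^1,\dots,h^m)$ satisfies

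$$\frac{1-\alpha}m\sum_{i=1}^mL_{d^i}(h^i)\le\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n\ell[h^i(x^{ij}),y^{ij}]+\varepsilon(mv,mn,\delta/2). \tag{6}$$

This probability bound holds for every value of the domains, and hence unconditionally.

With probability at least $1-\delta$, both (5) and (6) hold. Given any $H$, let $h^i\in H$ minimize the loss on batch $i$. The first term on the right of (6) is then $\widehat{er}(H)$. Moreover, $\min_{h\in H}L_{d^i}(h)\le L_{d^i}(h^i)$. Dividing (6) by $1-\alpha$ and substituting it into (5) gives (3). $\square$

### A.3. Proof of Theorem 3.1

By (1), $\varepsilon(\bar v,m,\delta/2)\le A$. By (4), with $v$ replaced by $2n$ if $v>2n$, we have $\varepsilon(mv,mn,\delta/2)\le C$. Since $A,B,C\ge0$, the right side of (3) is at most that of (2). $\square$

## B. Necessity of the range convention

This appendix is not used in the proofs. It shows that (2) would be false if formula (1) were applied to arbitrary $v>2s$ without the cap.

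Let $m=K=n$, $\alpha=0$, $\delta=1/2$ and $v=\lfloor2en\rfloor$. Divide $[0,1)$ into $v$ equal cells, let $\mathcal H$ consist of all binary functions that are constant on each cell, and use the 0–1 loss. Take a single domain with uniform inputs and target $c\equiv0$. Then $\mathscr D(\mathcal S)=v$ and $\bar v=1$.

Let $h^i$ equal $0$ on the cells visited by batch $i$ and $1$ elsewhere, and put $H=(h^1,\dots,h^m)$. For every sample,

$$\widehat{er}(H)=0,\qquad er(H)\ge1-n/v\ge4/5.$$

On the other hand, $0\le v\ln(2en/v)\le 2en-v<1$. Without the cap, each of $A$, $B$ and $C$ would therefore be $O(\sqrt{\ln n/n})$, and (2) would fail with probability one for large $n$.
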